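# NEARLY OPTIMAL TIME BOUNDS FOR APPROXIMATE CENTROID SELECTION IN THREE DIMENSIONS UNDER ALMOST-ETH

Claude

*Autonomous unpublished manuscript*

The Combinatorial Centroid Selection (CCS) problem asks for a smallest subset of $n$ labeled points whose nearest neighbor rule labels all $n$ points correctly. Dao et al. showed that, for two classes in a general metric, CCS is NP-hard and is unlikely to have a sublogarithmic approximation. For every fixed $0<\gamma<1$, exhaustive search achieves ratio $n^{1-\gamma}$ in time $2^{O(n^\gamma\log n)}$. We prove that the exponent $\gamma$ in this running time cannot be lowered, even for two classes in three-dimensional Euclidean space, unless 3SAT with $m$ clauses can be decided in time $2^{O(m^{1-\eta})}$ for some $\eta>0$. The proof is an unconditional deterministic reduction. For fixed $\varepsilon>0$, it produces $n\le m^{1/\gamma+\varepsilon}$ points that need at most $n^\gamma$ centroids if the formula is satisfiable, and at least $n^{1-\varepsilon}$ otherwise.

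## 1. INTRODUCTION

A nearest neighbor classifier predicts the class of an object, such as the bioactivity of a compound, from the most similar object in a training set. Its storage and query costs grow with that set. It is therefore common to retain only a few representatives, called centroids.

**Centroid selection.** A nonempty subset of a training set $T$ is *consistent* if every point of $T$ has the class of its nearest neighbor in the subset. The notion is due to Hart [15]. CCS asks for a consistent subset of minimum size, and we denote this size by $\mathrm{opt}(T)$.

**Earlier hardness results.** In general metrics, Dao et al. [6] reduced Dominating Set to CCS with two classes. This gives NP-completeness and logarithmic inapproximability. Gottlieb, Kontorovich and Nisnevitch [12] started from Label Cover instead and obtained NP-hardness for a factor $2^{(\log n)^{1-o(1)}}$. Theirs is the strongest published approximation lower bound that we know.

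In the plane, Wilfong [21] proved NP-hardness for three classes, and Khodamoradi, Krishnamurti and Roy [16] for two. Biniaz et al. [3] find a planar solution with $k$ centroids in time $n^{O(\sqrt k)}$. Under the Exponential Time Hypothesis (ETH), Chitnis [5] excluded time $f(k,d)\,n^{o(k^{1-1/d})}$ in dimension $d$, and Ganian, Vasilakis and Wietheger [10] gave tight bounds for graph metrics. These running time bounds concern exact solutions.

**Our contributions.** We determine the exponent of the time needed for every fixed polynomial approximation ratio. Our assumption is *Almost-ETH* [17], a weakening of ETH, which we use in the following form: for no $\eta>0$ can 3SAT with $m$ clauses be decided in time $2^{O(m^{1-\eta})}$.

Under this assumption, for fixed $0<\varepsilon<\gamma\le1$, ratio $n^{1-\gamma}$ cannot be achieved in time $2^{O(n^{\gamma-\varepsilon})}$, even for two classes in Euclidean $\mathbb R^3$. Exhaustive search matches this exponent. The reduction also gives NP-hardness for ratio $n^{1-\varepsilon}$. The trade-off needs more than that gap: a satisfiable formula must yield a solution of size nearly linear in $m$, however large the polynomial gap is. A trade-off of this kind for Independent Set is due to Chalermsook, Laekhanukit and Nanongkai [4].

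Several ingredients come from earlier work.

- We use Dinur's PCP [8], the expanders of Guruswami, Umans and Vadhan [14], and routing as in the short PCPs of Polishchuk and Spielman [19].
- Dispersers and perfect hashing were used to create gaps for monotone problems by Umans [20] and Marx [18], respectively.
- Hardness of satisfying constraints by short lists was studied by Barto and Kozik [1] and by Guruswami, Ren and Sandeep [13].
- Matching local lists and following the matchings to a global assignment is an idea from list agreement testing [7, 11] and near-covers [9].
- Enforcing implications by alternating classes, and penalizing a choice by a cascade of forced centroids, both appear in [12].

## 2. Methods

Logarithms have base two. Our main result is the following.

**Theorem 2.1.** *Fix $0<\gamma<1$ and $\varepsilon>0$. A deterministic polynomial time algorithm maps every 3CNF formula with $m$ clauses, $m$ sufficiently large, to a two-class set $T$ of $n\le m^{1/\gamma+\varepsilon}$ points in Euclidean $\mathbb R^3$ such that:*

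1. *if the formula is satisfiable, then $\mathrm{opt}(T)\le n^\gamma$;*
2. *otherwise, $\mathrm{opt}(T)\ge n^{1-\varepsilon}$.*

*The coordinates are polynomially bounded integers. The statement holds whether consistency requires one nearest centroid or all nearest centroids to have the correct class.*

We pass through an intermediate problem. A *list system* has finitely many *registers*. Each register has a finite set of values, some of which may be *forbidden*. A *link* from $R$ to $R'$ is a map $\pi$ from the values of $R$ to those of $R'$. A *closed family* gives every register a nonempty list $L(R)$ of values, none forbidden, such that
$$\pi(L(R))=L(R')\quad\text{for every link}.$$
Its *size* is $\sum_R|L(R)|$.

**Proposition 2.2.** *There is an absolute constant $C$ with the following property. Fix a rational $a>0$ and an integer $t\ge3$. For large $m$, a 3CNF formula with $m$ clauses can be converted in polynomial time into a list system with at most $m\lambda^C$ registers and links, and at most $Q\lambda^C$ values per register, where $Q=\lambda^t=\Theta(m^a)$. If the formula is satisfiable, there is a closed family of singletons. Otherwise, every closed family has size at least $mQ/\lambda$.*

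We first realize list systems geometrically and then prove the proposition. Section 3 combines the two.

### From list systems to points in space

**Lemma 2.3.** *A list system with at most $K$ registers and links, and at most $Z$ values per register, can be converted in time polynomial in $KZ$ into a two-class set $T\subset\mathbb Z^3$ of $\Theta(KZ)$ points with polynomially bounded coordinates. A closed family of singletons yields a consistent subset of size $O(K)$. A consistent subset of size $k<KZ$ yields a closed family of size at most $k$. Both statements hold under either convention for ties.*

*Proof.* We build six layers of nodes, indexed modulo 6. Each layer is numbered from 0, and node 0 is its *guard*. A *demand* consists of a node and a possibly empty interval of the next layer. A set of nodes respects the demand if it omits the node or meets the interval.

Besides their guards, layers $0,2,3,4,5$ each contain a copy of every pair (register, value). A pair in layers $2,\dots,5$ demands its copy in the next layer. Closedness is expressed by the following conditions, each of the form "if $u$ is chosen, then so is some pair in $J$":

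- for every register, $u$ is the guard of layer 0 and $J$ consists of all pairs of that register;
- for every link and value $\sigma$, $u=(R,\sigma)$ and $J=\{(R',\pi(\sigma))\}$;
- for every link and value $\sigma'$, $u=(R',\sigma')$ and $J=\{(R,\sigma):\pi(\sigma)=\sigma'\}$;
- for every forbidden pair $u$, $J=\emptyset$.

For each condition, add to layer 1 a new interval with one node per member of $J$. The node $u$ of layer 0 demands this interval, and each node of the interval demands its pair in layer 2. Finally, every node demands the guard of the next layer.

A closed family of singletons gives a set of $O(K)$ nodes, including all guards, that respects every demand. Conversely, a nonempty set respecting every demand contains all guards, and its pairs in layer 0 form a closed family.

*Placing the nodes.* Let $N=\Theta(KZ)$ exceed $KZ$, the numbers of nodes and demands, and a sufficiently large constant. Put
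$$\mu=1/(4N^2),\qquad \kappa=(1-\mu)/2,\qquad \theta=N^{-10}.$$
Let $d_0,d_1,d_2$ be the standard unit vectors and let $d_{j+3}=-d_j$. The points $v_0=0$ and $v_{j+1}=v_j+2d_j$ form a hexagon on the edges of a cube. Place node $i$ of layer $j$ at
$$v_j+\omega d_{j+1}+\kappa\omega^2d_{j+2},\qquad \omega=\theta i,$$
and give it class $j\bmod 2$.

Use coordinates with origin $o_j=v_j+d_j$ and axes $d_{j+1},d_{j+2},d_j$. The nodes of layers $j$ and $j+1$ are then $(\omega,\kappa\omega^2,-1)$ and $(0,\omega,1-\kappa\omega^2)$. After subtracting $|x|^2+1$, their squared distances from $x=(\xi,\upsilon,\zeta)$ are, respectively,
$$
\begin{aligned}
&\omega^2-2\xi\omega+2\zeta+\kappa^2\omega^4-2\kappa\upsilon\omega^2,\\
&\mu\omega^2-2\upsilon\omega-2\zeta+\kappa^2\omega^4+2\kappa\zeta\omega^2.
\end{aligned}\tag{1}
$$
All other nodes are at distance greater than 2 from $o_j$.

*Enforcing the demands.* Suppose node $i_0$ of layer $j$ demands $[i_1,i_2]$, where the empty interval is written $[1,0]$. Add a *test point*, with the class of layer $j+1$, at
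$$\xi=\theta i_0,\qquad \upsilon=\frac{\mu\theta(i_1+i_2)}2,\qquad \zeta=\frac{\theta^2}4\left(i_0^2-\mu(i_1-\tfrac12)(i_2+\tfrac12)\right).$$
Divide (1) by $\theta^2$. Up to a common additive constant and an error $O(N^{-6})$, the two expressions become
$$(i-i_0)^2\qquad\text{and}\qquad\mu(i-i_1+\tfrac12)(i-i_2-\tfrac12).$$
The second is at most $-\mu/4$ inside the interval, and lies in $[\mu/4,1/4]$ outside it. In order of increasing distance from the test point we therefore meet the interval, node $i_0$, the rest of layer $j+1$, and then all other nodes.

Consequently, a set of nodes that classifies the test point correctly respects the demand. The converse holds if the set contains the guards.

*Penalizing other centroids.* Let $\Delta=1/(10N)$. In the coordinates at each $o_j$, add a *zigzag* consisting of the points
$$\left(-\tfrac1{10}-i\Delta,\ -\tfrac1{10},\ (-1)^i\Delta/2\right),\qquad 1\le i\le N.$$
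Those with positive last coordinate get the class of layer $j+1$, and the others that of layer $j$. By (1), the nearest node to a zigzag point is the guard on its own side. Thus a closed family of singletons gives a consistent subset of size $O(K)$, with no ties between classes.

Suppose a consistent subset contains a test point or zigzag point at $o_j$. That centroid is within distance $1/4$ of every point of this zigzag. All nodes, and all points at the other midpoints, are farther than $1/2$ from the zigzag. The test points at $o_j$ have only one class, so some point of the zigzag must be a centroid.

Consecutive zigzag points have opposite classes and distance $\sqrt2\Delta$. Every other distance involving a zigzag point is at least $2\Delta$. Hence the neighbors of a zigzag centroid are centroids, and all $N$ points are selected.

A consistent subset of size less than $N$ therefore consists of nodes and respects every demand. Finally, all coordinates have a common denominator polynomial in $N$, which we clear. □

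### Three known tools

**(A) Short PCPs** [8]. A 3CNF formula with $m$ clauses can be converted in polynomial time into a constraint graph of bounded degree, over a constant alphabet, with $\nu\le m\,\mathrm{polylog}\,m$ vertices. The graph is satisfiable if the formula is. Otherwise, every assignment violates $\Omega(\nu)$ constraints. By taking disjoint copies we may assume $\nu\ge m$.

**(B) Routing** [2]. Every permutation of $[A]^r$ is a product of $2r-1$ permutations, each of which changes only one coordinate. The factors can be computed in polynomial time.

**(C) Linear lossless hashing** [14, Theorem 3.3]. Let $q,h\ge2$ be powers of two. In time polynomial in $b,u,h,q$ one can construct $\mathbb F_2$-linear maps $H_s:\mathbb F_2^b\to\mathbb F_q^u$, $s\in\mathbb F_q$, such that
$$\mathbb E_s|H_s(X)|\ge(1-bhu/q)|X|\qquad\text{whenever }|X|\le h^u.$$
Here the input is a polynomial $f$ over $\mathbb F_q$ of degree less than $b$. Its image is $((f^{h^i}\bmod E)(s))_{0\le i<u}$, where $E$ is irreducible of degree $b$. The cited theorem gives $\sum_s|H_s(X)|\ge(q-(b-1)(h-1)u)|X|$. The maps are linear because $h$ is a power of two. For $u=0$ they are constant.

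### An encoded constraint problem on a grid

Fix $a$ and $t$ as in Proposition 2.2. Let $\beta$ be the least power of two that is at least $m^{a/t^3}$, and set
$$h=\beta^t,\quad q=\beta^{t+1},\quad\lambda=h^t,\quad Q=\lambda^t,\quad\ell=\lambda h^3,\quad\delta=\frac1{\log m},\quad\tau=\sqrt\delta.$$
A constant $r\ge2$ will be chosen below. Asymptotic notation refers to $m\to\infty$ with $a,t,r$ fixed. The exponents in $\lambda^{O(1)}$ and $D^{O(1)}$, however, are absolute constants. Lines and planes of a grid are always axis-parallel.

**Lemma 2.4.** *The formula can be converted in polynomial time into a constraint problem on $[A]^r$, where $A$ is a power of two and $m\le A^r\le m\,\mathrm{polylog}\,m$. Each point has a label of $O(1)$ bits and occurs in $O(1)$ constraints. Each constraint involves one point, or two points on a line. The problem is satisfiable if the formula is. Otherwise, every labeling violates $\Omega(A^r)$ constraints.*

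*Proof.* Place the graph from (A) on the smallest such grid that holds it. Loops become constraints on one point. Split the other edges into $O(1)$ matchings, regard each matching as an involution of the grid, and factor it by (B).

A label holds the symbol of its own vertex and one further slot for each factor of each matching. Equality constraints copy every symbol along its route, and the edge constraint is checked at the destination. Each violated edge causes a violation on its route, and different routes use different constraints. □

Let $D$ be the least power of two that is at least $A\log^3m$. For $x\in[D]$, let $\bar x\in[A]$ be its residue modulo $A$. We use the same notation coordinatewise.

Apply (C) with parameters $(b,u,h,q)=(A,\log Q,2,D)$. This gives maps $F_x$, $x\in[D]$, whose expected relative loss on sets of size at most $Q$ is at most $\delta'=O(\log^{-2}m)$. For $z\in\mathbb F_2^A$, put
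$$E_x(z)=(z_{\bar x},F_x(z)).$$
We encode a labeling $U$ of $[A]^r$ by placing the *symbol*
$$(E_{x_1}\otimes\cdots\otimes E_{x_r})U$$
at each $x\in[D]^r$, treating each bit position of the labels separately. A symbol has $\mathrm{polylog}\,m$ bits. Its *label part*, obtained by taking the first entry in every tensor factor, is $U(\bar x)$.

A *cell* is a point, line or plane of $[D]^r$. *Data* on a cell assign an arbitrary symbol to each of its points. Data on a line in direction $i$ are *legal* if the following hold.

1. For every choice of the label bit and of the tensor indices other than the $i$th, the vectors along the line form a word $(E_x(z))_{x\in[D]}$ for some $z$.
2. The label parts, which by condition 1 define a labeling of the corresponding line of $[A]^r$, satisfy all constraints whose points lie on that line.

Data on a plane are legal if they are legal on all its lines. Data on a point are always legal. The encoding of a satisfying labeling is legal everywhere.

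**Lemma 2.5.** *Let $V$ be a set of at most $Q$ legal data on a plane. Let $c$ be a random point of the plane, or a random line of a given direction in it. The expected number of distinct restrictions to $c$ is at least $(1-O(\delta))|V|$.*

*Proof.* First consider any set $X$ of at most $Q$ tuples $(z^1,\dots,z^p)$ of vectors in $\mathbb F_2^A$, and apply a random $F_x$ to all components. Arrange $X$ in a trie, branching on one component at each level. At each node, order the children by their numbers of leaves, $n_1\ge n_2\ge\cdots$. *Cut* a child if its vector collides under $F_x$ with that of an earlier sibling.

Among the first $i$ children, the expected number cut is at most $\delta'i$, and it is zero for $i=1$. It is therefore at most $2\delta'(i-1)$. By summation by parts, the expected number of leaves below the cut children of this node is at most $2\delta'(n_2+n_3+\cdots)$.

A leaf lies below at most $\log Q$ children that are not first, since passing to such a child at least halves the number of leaves. Leaves below no cut child have distinct images. The expected loss is thus at most $2\delta'|X|\log Q=O(\delta)|X|$, independently of $p$.

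Legal data on a plane are determined by the tuple of all vectors $z$ from condition 1 on the lines of one direction. The restriction to a crossing line at position $x$ determines all their images under $F_x$. This proves the claim for lines. A second application passes from lines to points. □

### The registers

Legality on a plane can be checked by a circuit with fan-in two and size $D^{O(1)}$. Let $w\in\mathbb F_2^B$ consist of the data on the plane followed by the values of all gates. We pad the circuits so that $B=D^{O(1)}$ is the same for all planes. Call $w$ *valid* if all gates are evaluated correctly and the output is 1. Each of these checks involves at most three bits. We identify valid strings with legal data on the plane.

Since $D=m^{1/r}\,\mathrm{polylog}\,m$, we can fix $r$ so that, for large $m$,
$$D^2\le B\le\sqrt\beta.$$
Shorter strings are padded with zeros to length $B$. Write $w_{\le i}$ for the first $i$ bits of $w$. Write $w|_c$ for the data on a cell $c$, in an order that depends only on $c$.

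Apply (C) with $b=B$ and our parameters $h,q$. Let $H_s$ denote the maps with $u=t+4$. For $0\le j\le t$, let $\Psi_s^j$ denote those with $u=tj$. Their expected relative loss is at most $Bt^2/\beta\le\delta$, on sets of size at most $\ell h$ and $\lambda^j$, respectively.

The registers of a plane are linear maps of $w$, and the values of a register are the elements of its image. They are assembled as follows.

- A *block* is a map $H_s(w_{\le i})$ with $1\le i\le B$, or a map $H_s(w|_c)$ with $c$ a cell of the plane. There are at most $q(B+(D+1)^2)\le h^2$ blocks.
- A *name* is a tuple of $t$ blocks.
- A *chain* from a linear map $R$ is specified by blocks $g_1,\dots,g_t$ and seeds $s_1,\dots,s_t$. Its members are $R_0,\dots,R_t$, where
$$O_0=R,\qquad O_i=\Psi_{s_i}^{t-i}\circ O_{i-1},\qquad R_i=(O_i,g_1,\dots,g_i).$$
Thus a chain gradually replaces $R_0=R$ by the name $R_t$.
- The family $\mathcal N_1$ consists of all members of chains from names. The family $\mathcal N_2$ consists of all members of chains from maps $(R,g)$, where $R\in\mathcal N_1$ and $g$ is a block. All these maps have $O(\log m)\le B$ output bits, so the compositions are defined.
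- A *fingerprint* is a map $w\mapsto\sum_iw_iz^i$, where $z$ belongs to the smallest field of characteristic two with more than $2\ell^2B$ elements. Two strings collide for at most $B$ values of $z$. Hence some fingerprint is injective on any given set of at most $2\ell$ strings.
- For $R\in\mathcal N_1\cup\mathcal N_2$, a *base map* is a block, a fingerprint, a bit of $w$, or an output bit of $R$. A *probe* is a map $f_i(w)=f(w_{\le i})$, where $f$ is a base map and $0\le i\le B$.

The registers of the plane are all tuples consisting of one $R\in\mathcal N_1\cup\mathcal N_2$ and at most four of its probes. Whenever one register of the plane is a function of another, that function is a link. A value is forbidden if its probes include the bits of a validity check and violate that check.

Different planes have separate registers. For a point or line $c$ and $\mathbf s\in\mathbb F_q^t$, each plane containing $c$ has a copy of the name
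$$N_{c,\mathbf s}=(H_{s_1}(w|_c),\dots,H_{s_t}(w|_c)).$$
We link these copies to each other by identity maps.

**Size and completeness.** A member of $\mathcal N_1\cup\mathcal N_2$ is specified by $O(t)$ blocks and seeds, so there are $h^{O(t)}=\lambda^{O(1)}$ members. Each has $\lambda^{O(1)}$ probes. There are $\binom r2D^{r-2}$ planes, and hence at most $m\lambda^{O(1)}$ registers and links.

A member of $\mathcal N_1\cup\mathcal N_2$ outputs at most $t^2+5t+4$ elements of $\mathbb F_q$, and a probe has $\lambda^{O(1)}$ values. Since $q^{t^2}=Q\lambda$, every register has at most $Q\lambda^{O(1)}$ values. The system can be written down in polynomial time by linear algebra.

If the formula is satisfiable, encode a satisfying labeling and evaluate each register on the valid string of its plane. This gives a closed family of singletons.

### Decoding the lists of one plane

Fix a closed family and a plane. Let $R\in\mathcal N_1\cup\mathcal N_2$ and $\sigma\in L(R)$. For a tuple $\mathbf f$ of at most four probes, define
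$$L_\sigma(\mathbf f)=\{z:(\sigma,z)\in L(R,\mathbf f)\}.$$
These lists are nonempty. If one such tuple is a function of another, that function maps the corresponding list onto the other. Call $\sigma$ *light* if $|L_\sigma(g)|\le\ell$ for every block $g$, and *heavy* otherwise.

**Lemma 2.6.** *If $\sigma$ is light, there is a nonempty set $W(\sigma)$ of valid strings such that $R(w)=\sigma$ for all $w\in W(\sigma)$, and $L_\sigma(g)=g(W(\sigma))$ for every block $g$.*

*Proof.* Let $W_0$ consist of the empty string. For $i\ge1$, let
$$W_i=\{p\in\mathbb F_2^i:H_s(p)\in L_\sigma((H_s)_i)\text{ for all }s\}.$$
Then $|W_i|\le2\ell$, because any $2\ell+1$ strings have more than $\ell$ images under some $H_s$.

We claim that, for all base maps $f,f'$, every element of $L_\sigma(f_i,f_i')$ equals $(f(p),f'(p))$ for some $p\in W_i$. This is trivial for $i=0$.

For the induction step, choose a fingerprint $\varphi$ that is injective on $W_{i-1}$. Extend the given element to an element of $L_\sigma(f_i,f_i',\varphi_{i-1},w_i)$. By induction, its last two entries are $(\varphi(p),e)$ for a unique $p\in W_{i-1}$ and a bit $e$.

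For every base map $f''$, the pair $(\varphi(p),e)$ extends to some
$$(z,\varphi(p),e)\in L_\sigma(f_i'',\varphi_{i-1},w_i).$$
Subtracting the contribution of the bit $e$ from $z$ gives an element of $L_\sigma(f_{i-1}'',\varphi_{i-1})$. By induction and injectivity, this element is $(f''(p),\varphi(p))$. Every such extension therefore has $z=f''(pe)$. Taking $f''=H_s$ for all $s$ shows that $pe\in W_i$. Taking $f''=f$ and $f''=f'$ completes the induction.

Now choose $\varphi$ injective on $W_B$, and put
$$W(\sigma)=\{w\in W_B:\varphi(w)\in L_\sigma(\varphi)\}.$$
By the claim, $L_\sigma(\varphi)=\varphi(W(\sigma))$. Moreover, for $w\in W(\sigma)$, the only value of a base map $f$ that occurs together with $\varphi(w)$ is $f(w)$. Hence $W(\sigma)$ is nonempty and $L_\sigma(f)=f(W(\sigma))$.

Applying this to the output bits of $R$ gives $R(w)=\sigma$. Extending $\varphi(w)$ by the bits of any validity check shows that $w$ passes that check. □

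Call a plane *sparse* if all its lists have size at most $Q/2$. In the next three lemmas the plane is sparse. Let $M$ be the largest size of a list of one of its names, and put
$$M^+=(1-\delta)^{-3t}M=(1+O(\delta))M.$$

We use two hashing steps. Suppose a set $Y$ is divided into groups of size at most $\lambda^j$, where $j\le t$. Suppose its members carry vectors that are distinct within each group. For a random seed $s$, each step below retains at least $(1-\delta)|Y|$ members in expectation.

- *Splitting*, for $j\ge1$: cut each group into at most $\lambda^{j-1}$ pieces of size at most $\lambda$. In each piece, keep one member per value of $H_s$. Refining the original groups by this value gives groups of size at most $\lambda^{j-1}$.
- *Compression*: in each group, keep one member per value of $\Psi_s^j$.

**Lemma 2.7.** *For every $R\in\mathcal N_1$ and every block $g$, we have $|L(R,g)|\le M^+$.*

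*Proof.* We construct a chain from $R_0=(R,g)$, together with sets $X_i\subseteq L(R_i)$. Group $X_i$ by the values of $g_1,\dots,g_i$. We maintain that each group has size at most $\lambda^{t-i}$ and that $|X_i|\ge(1-\delta)^3|X_{i-1}|$. By sparsity, we can start with $X_0=L(R,g)$.

Given $X_{i-1}$, we first find a block $g_i$ and at least $(1-\delta)^2|X_{i-1}|$ elements of $L(R_{i-1},g_i)$ whose refined groups have size at most $\lambda^{t-i}$.

Suppose at least a $\delta$ fraction of $X_{i-1}$ is heavy. Then a single block $g_i$ gives more than $\ell$ extensions to each of at least $\delta|X_{i-1}|/h^2$ members. The total number of extensions is at least
$$\delta\ell|X_{i-1}|/h^2\ge\lambda|X_{i-1}|.$$
A refined group has some size $p\le\lambda^{t-i+1}$. Keeping $\lceil p/\lambda\rceil$ members of each refined group gives the required set.

Otherwise, discard the heavy members and choose $w_\sigma\in W(\sigma)$ for each remaining $\sigma$. These strings are distinct, since $R_{i-1}(w_\sigma)=\sigma$. Apply splitting to them with a best seed $s$, and put $g_i=H_s$. The retained pairs $(\sigma,H_s(w_\sigma))$ lie in $L(R_{i-1},g_i)$ by Lemma 2.6.

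In both cases, the values of $O_{i-1}$ are distinct within each refined group. Apply compression to them with a best seed, and follow the link to $R_i$. The image is $X_i$.

Since $R_t$ is a name, $M\ge|X_t|\ge(1-\delta)^{3t}|L(R,g)|$. □

Call $\sigma$ *pure* if it is light and $W(\sigma)$ has a single member, which we call its string.

**Lemma 2.8.** *If $R\in\mathcal N_1$ and $X\subseteq L(R)$, then at most $3(M^+-|X|)$ members of $X$ are not pure.*

*Proof.* Put $d=M^+-|X|$. For every block $g$, Lemma 2.7 gives
$$\sum_{\sigma\in X}(|L_\sigma(g)|-1)\le d.\tag{2}$$
Summing over all blocks shows that at most $h^2d/\ell\le d$ members are heavy. A random $H_s$ separates two given strings with probability at least $1-2\delta\ge1/2$. Averaging (2) over $g=H_s$ therefore shows that at most $2d$ light members have $|W(\sigma)|\ge2$. □

For a point or line $c$, let $P(c)$ be the set of legal data $v$ on $c$ such that
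$$\Pr_{\mathbf s}\bigl[N_{c,\mathbf s}(v)\in L(N_{c,\mathbf s})\bigr]\ge1-\tau.$$
Because of the identity links, $P(c)$ does not depend on the choice of a plane containing $c$.

**Lemma 2.9.** *Every point or line $c$ of a sparse plane satisfies $|P(c)|\le(1+2\tau)M$. Moreover, there is a set $V$ of at most $M$ legal data on the plane with the following property. Call $v\in V$ good at $c$ if $v|_c\in P(c)$ and no other member of $V$ has this restriction. For a random point $c$, or a random line $c$ of a given direction, the expected number of members good at $c$ is at least $(1-O(\tau))M$.*

*Proof.* Suppose the first assertion fails. Choose $Y\subseteq P(c)$ of size $\lfloor(1+2\tau)M\rfloor+1\le2M\le Q$. Splitting $t$ times shows that a random $N_{c,\mathbf s}$ takes at least $(1-t\delta)|Y|$ distinct values on $Y$ in expectation. In expectation, at most $\tau|Y|$ of these are missing from its list. Hence
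$$M\ge(1-t\delta-\tau)|Y|>M,$$
a contradiction.

For the second assertion, choose a name $R_0$ whose list has size $M$. Let $V$ consist of the strings of its pure values. Lemma 2.8 gives $|V|\ge(1-O(\delta))M$.

Fix $c$, and let $Y_0$ consist of the members of $V$ whose restriction to $c$ is unique in $V$. Take a random chain from $R_0$ whose blocks have the form $g_i=H_s(w|_c)$, with all block and compression seeds independent. We construct sets $Y_0\supseteq Y_1\supseteq\cdots\supseteq Y_t$ such that:

- for every $w\in Y_i$, the value $R_i(w)$ belongs to $L(R_i)$ and is pure with string $w$;
- the groups of $Y_i$ defined by $g_1,\dots,g_i$ have size at most $\lambda^{t-i}$.

Given $Y_{i-1}$, apply splitting to the distinct vectors $w|_c$. The first property makes $R_{i-1}$ injective on $Y_{i-1}$, so the vectors $O_{i-1}(w)$ are distinct within each refined group. Apply compression to them. We obtain a set $Y'$ on which $R_i$ is injective, at an expected loss of at most $2\delta M$ members.

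Let $w\in Y'$ and let $g$ be any block. By purity, the only extension of $R_{i-1}(w)$ in $L(R_{i-1},g_i,g)$ is $(R_{i-1}(w),g_i(w),g(w))$. Following a link gives
$$(R_i(w),g(w))\in L(R_i,g).$$
In particular, $R_i(w)\in L(R_i)$. If this value is pure with string $w'$, then $H_s(w)=H_s(w')$ for every $s$, and so $w'=w$. We may therefore take
$$Y_i=\{w\in Y':R_i(w)\text{ is pure}\}.$$

Write $D_i=M^+-\mathbb E|Y_i|$. Lemma 2.8, applied to $R_i(Y')$, gives $D_i\le4(D_{i-1}+2\delta M)$. Since $t$ is fixed, $D_t=O(D_0+\delta M)$.

The last member of the chain is a uniformly random $N_{c,\mathbf s}$. Thus the expected number of members of $Y_0$ whose name is missing from its list is at most $D_t$. Each $w$ with $w|_c\notin P(c)$ contributes more than $\tau$ to this expectation. At least $|Y_0|-D_t/\tau$ members are therefore good at $c$.

Finally, if $V$ has $p$ distinct restrictions to $c$, then $|Y_0|\ge2p-|V|$. Lemma 2.5 gives $\mathbb E_cD_0=O(\delta M)$. The assertion follows because $\delta/\tau=\tau$. □

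### From planes to the whole grid

**Lemma 2.10.** *For large $m$, if all but a $\delta$ fraction of the planes are sparse, then the formula is satisfiable.*

*Proof.* Let $x,x'$ lie on a line $\Lambda$. Say that $z\in P(x)$ and $z'\in P(x')$ are *matched* along $\Lambda$ if some $v\in P(\Lambda)$ is both the only member with $v(x)=z$ and the only member with $v(x')=z'$. This defines a partial bijection between $P(x)$ and $P(x')$. Matching along a fixed line is transitive.

*Rectangles.* In a sparse plane, choose two independent random lines of each direction. They form a rectangle with four sides and four corners, which may coincide. Let $V_0$ consist of the members of $V$ that are good at all eight cells. By Lemma 2.9, $\mathbb E(M-|V_0|)=O(\tau M)$.

Remove $v$ from $V_0$ if, for some side $\Lambda$, a member of $P(\Lambda)$ other than $v|_\Lambda$ agrees with $v$ at a corner on $\Lambda$. Call the remaining set $V_1$. The members of $V_0$ have distinct values at each corner. For a given side and corner, a removal can thus be caused only by one of the at most $(1+2\tau)M-|V_0|$ members of $P(\Lambda)$ that do not come from $V_0$. Each of these causes at most one removal. Hence $\mathbb E(M-|V_1|)=O(\tau M)$.

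Call a rectangle *fine* if its plane is sparse and $|V_1|\ge(1-\sqrt\tau)M$. By Markov's inequality and the hypothesis, a uniformly random rectangle with any two given directions is fine with probability $1-o(1)$.

In a fine rectangle, the four corner sets $P(x)$ are nonempty and have equal sizes up to a factor $1+o(1)$. All but an $o(1)$ fraction of each consists of values of members of $V_1$. The values of any one member of $V_1$ are matched along all four sides.

*Following the matchings.* Choose $x,y\in[D]^r$ independently and uniformly, and put
$$p_j=(y_1,\dots,y_j,x_{j+1},\dots,x_r).$$
For $z\in P(x)$, define $G_{x,z}(y)$, when possible, by following the matchings along $p_0,\dots,p_r$. Step $j$ uses the line in direction $j$.

Fix a direction $i$. Obtain $y'$ from $y$ by resampling coordinate $i$, and define $p_j'$ in the same way. For each $j>i$, the points $p_{j-1},p_j,p_{j-1}',p_j'$ form a uniformly random rectangle in directions $i,j$. Complete each step $p_{j-1}p_j$ with $j\le i$, and the step $p_{i-1}p_i'$, to a uniformly random rectangle by choosing a fresh coordinate in another direction. With probability $1-o(1)$, all these $r+1$ rectangles are fine.

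Suppose they are. All sets $P$ along the two paths then have size $(1+o(1))|P(x)|$. Since the matchings are injective, all but an $o(1)$ fraction of the starting values $z$ can be followed along both paths while staying among the values of $V_1$ in every rectangle.

For such a $z$, the values at $p_i$ and $p_i'$ are matched by transitivity. The rectangles with $j>i$ then show successively that the values at $p_j$ and $p_j'$ are matched. In particular, $G_{x,z}(y)$ and $G_{x,z}(y')$ are matched.

*Extracting a labeling.* By averaging, we can fix $x$ and $z$ so that $G=G_{x,z}$ has this last property with probability $1-o(1)$ over $i,y,y'$.

On each line $\Lambda$, choose a point $y$ for which $G(y)$ is matched to $G(y')$ for as many $y'\in\Lambda$ as possible. Let $v_\Lambda\in P(\Lambda)$ be the unique member extending $G(y)$, if there is one. Then $v_\Lambda(y')=G(y')$ for all but an $o(1)$ fraction of the pairs $y'\in\Lambda$. Call a point *sound* if this equality holds on all $r$ lines through it. All but an $o(1)$ fraction of the points are sound.

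For each coordinate, choose a random preimage in $[D]$ of every element of $[A]$. This defines a map $\iota:[A]^r\to[D]^r$ that takes lines into lines. For uniform $p$, the point $\iota(p)$ is uniform. We can therefore fix $\iota$ so that only $o(A^r)$ points have unsound images.

Label $p$ by the label part of $G(\iota(p))$, or arbitrarily if this is undefined. A constraint whose points have sound images is satisfied, because the corresponding $v_\Lambda$ is legal. Each point occurs in $O(1)$ constraints, so $o(A^r)$ constraints are violated. By Lemma 2.4, the formula is satisfiable. □

*Proof of Proposition 2.2.* The size bounds and the satisfiable case were established with the construction. If the formula is unsatisfiable, Lemma 2.10 shows that in every closed family more than a $\delta$ fraction of the planes have a list larger than $Q/2$. Since $D^r\ge m$ and $D^2\le\sqrt\beta$, the family has size at least
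$$\delta D^{r-2}Q/2\ \ge\ \frac{mQ}{2D^2\log m}\ \ge\ \frac{mQ}{\lambda}.\qquad\square$$

## 3. Results

*Proof of Theorem 2.1.* Choose a rational $a$ with $1/\gamma<1+a<1/\gamma+\varepsilon$. Apply Proposition 2.2, followed by Lemma 2.3 with $K=m\lambda^C$ and $Z=Q\lambda^C$. The resulting set has
$$n=\Theta\bigl(m^{1+a+2Ca/t}\bigr)$$
points. Its optimum is $O(m^{1+Ca/t})$ in the satisfiable case and $\Omega(m^{1+a-a/t})$ otherwise. The constant $C$ does not depend on $t$, and $\gamma(1+a)>1$. For a sufficiently large fixed $t$ and all large $m$, we thus have $n\le m^{1/\gamma+\varepsilon}$, and the two bounds on the optimum are at most $n^\gamma$ and at least $n^{1-\varepsilon}$, respectively. □

**The trade-off between running time and approximation ratio.**

**Corollary 3.1.** *Fix $0<\varepsilon<\gamma\le1$.*

1. *In every metric, CCS can be approximated within $n^{1-\gamma}$ using $2^{O(n^\gamma\log n)}$ elementary operations and distance comparisons.*
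2. *Under Almost-ETH, no algorithm achieves this ratio in time $2^{O(n^{\gamma-\varepsilon})}$, even for two classes in Euclidean $\mathbb R^3$ with polynomially bounded integer coordinates.*
3. *On these instances, achieving this ratio is NP-hard.*

*Proof.* For the first part, examine all subsets of size at most $n^\gamma$ and return a smallest consistent one. If there is none, then $\mathrm{opt}(T)>n^\gamma$, and returning $T$ achieves the ratio.

For the other parts, put $\gamma'=\gamma-\varepsilon/2$. Choose $0<\varepsilon'<\varepsilon/2$ so small that
$$(\gamma-\varepsilon)(1/\gamma'+\varepsilon')=1-\eta$$
for some $\eta>0$. Apply Theorem 2.1 with $\gamma'$ and $\varepsilon'$. On a satisfiable formula, an approximation algorithm with ratio $n^{1-\gamma}$ returns at most $n^{1-\varepsilon/2}<n^{1-\varepsilon'}$ centroids. On an unsatisfiable formula this is impossible. The algorithm therefore decides 3SAT, which proves the third part. If it runs in time $2^{O(n^{\gamma-\varepsilon})}$, it decides 3SAT in time $2^{O(m^{1-\eta})}$, which proves the second. □

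## 4. Conclusion

Under Almost-ETH, exhaustive search has the optimal running time exponent for approximating CCS within any fixed ratio $n^{1-\gamma}$, already for two classes in three-dimensional Euclidean space. In particular, under this assumption no exact algorithm there runs in time $2^{O(n^{1-\varepsilon})}$, whereas time $2^{O(\sqrt n\log n)}$ suffices in the plane [3]. Our geometric construction uses all three coordinates, and it gives no lower bound for planar instances.
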